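# An Entropy Law for the Timing of Resilient Cyber-Physical Systems with Linear Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Resilient architectures for cyber-physical systems (CPS) let a compromised controller run for a time at most $\tau_1$, restart it within a time $\tau_2$, and then run a trusted controller for a time at least $\tau_3$. The published design conditions for these parameters are sufficient only, and they do not identify which property of the plant limits the design. In this paper, we identify this property for stabilizable linear plants with $m$ symmetrically bounded inputs. We assign to an architecture the recovery rate $R=(1-\tau_1/\tau_3)/(\tau_1+\tau_2)$. We assign to a plant its entropy $H$, the sum of the positive real parts of its eigenvalues, and the largest frequency $\Omega$ of its non-decaying modes. We prove that the state can be kept bounded under repeated attacks if $R>200(H+\Omega)$. Conversely, when $H>0$, $\tau_3\le2\tau_1$ and $\Omega(\tau_1+\tau_2)\le1$, this is impossible unless $R\ge H/(70m)$. For single-input plants and fixed proportions with $\tau_1<\tau_3<2\tau_1$, the shortest outage that cannot be tolerated is of order $1/(H+\Omega)$. None of these constants depends on the order of the plant. The policy we construct is nonlinear, and no condition of this form holds for affine policies. The sufficient condition extends to smooth single-input nonlinear plants near an equilibrium when attacks are short.

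## 1 Introduction

An adversary who takes over the controller of a CPS has the same authority over the actuators as the legitimate software. Cyber resilient architectures (CRAs) such as BFT++ [2], YOLO [3], proactive restart [4, 5] and reactive restart [6] accept that such takeovers will happen and limit their duration.

Al Maruf, Niu, Clark, Mertoguno and Poovendran [1] showed that these architectures can all be described by the time spent in each cyber status. They derived sufficient conditions for safety and searched for timing parameters by sum-of-squares programming. Their aim was to quantify resilience and compare CRAs. A failed search, however, does not show that an architecture is inadequate, and a comparison on one plant says little about another. The question that remains is how fast an architecture must recover in order to protect a given plant.

For control over a digital channel, the analogous question is answered by the data-rate theorem: the rate of the channel must exceed the entropy of the plant [11, 12]. In this paper, we prove a law of the same kind for CRAs with linear plants, up to constants that do not depend on the order of the plant. Our idea is to treat the input injected by the adversary as a debt that the trusted controller repays. Late repayment leaves a residual disturbance, which we cancel by a vector balancing argument.

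With $R$, $H$ and $\Omega$ as in the abstract and $\tau=\tau_1+\tau_2$, we make the following contributions for stabilizable linear plants with inputs in $[-1,1]^m$.

- We prove that if $R>200(H+\Omega)$, then some policy keeps the state bounded, however the adversary times its attacks (Theorem 5.5). For short attacks, the result extends to smooth single-input nonlinear plants near an equilibrium (Corollary 5.6).
- We prove that if $H>0$ and any policy keeps the state bounded, then $\tau_3>\tau_1$ and
$$H\tau\le13\,m\,\ell\,\big(4\ell+\max\{1,\Omega\tau\}\big),\qquad \ell=\ln(\tau_3/\tau_1).$$
For $\tau_3\le2\tau_1$ and $\Omega\tau\le1$, this gives $R\ge H/(70m)$ (Theorem 5.8).
- We show that the frequency term is needed as well. For every single-input plant and fixed proportions with $\tau_1<\tau_3<2\tau_1$, the critical value of $\tau$ is of order $1/(H+\Omega)$ (Corollary 5.9).
- We show that, for any timing, affine policies fail on some plants with arbitrarily small $H+\Omega$ (Proposition 5.10). We also find the exact worst-case threshold for widely spaced attacks on plants without imaginary-axis eigenvalues (Proposition 5.11).

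Section 2 reviews related works. Section 3 describes the plant and the adversary, and Section 4 formulates the problem. Section 5 contains the results and their proofs. Section 6 applies them in a case study, and Section 7 concludes.

## 2 Related Works

The safety of CRAs has been certified by online reachability analysis [4], invariant sets of linear controllers [5], and barrier certificates [1, 6]. These methods handle a prescribed safety set, and the barrier methods handle polynomial dynamics. They do not give necessary conditions. The set recursion of Bertsekas [7] characterizes robust safety exactly, but it gives no explicit condition on the timing.

Impossibility results for constrained linear systems under adversarial disturbances were obtained by Trodden, Maestre and Ishii [8], who evaluate support functions along the generalized eigenvectors of one Jordan block at a time. We also start from a support function inequality. We average it over Gaussian directions, so that the contributions of all modes add up. Duration bounds are known for denial-of-service attacks [9], in which the adversary blocks the input but does not choose it. Bouvier and Ornik [10] study the permanent loss of some of the actuators. Here all actuators are lost, repeatedly and for a limited time.

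Our synthesis uses ideas from the proof of the Komlós conjecture by Guo, Fang and Lu [13], which builds on [15, 16]. Lemma 5.1 is a two-player reading of the elementary proof by Karingula and Lovett [14], with the cube density of Smirnov and Vershynin [15]. The splitting argument in it is due to Karingula and Lovett. The use of the arcsine series in Lemma 5.3 is borrowed from Bonsall and Crabb [17].

For real spectra, a bound of the kind in Proposition 5.4 also follows by duality from Newman's inequality for Müntz polynomials [18]. That route yields linear rules, and Proposition 5.10 shows why general spectra call for something else. Stoorvogel [19] showed that nonlinear control can improve peak-to-peak performance. Our counterexample uses random frequencies, in the spirit of Gluskin, Meyer and Pajor [20].

## 3 System and Threat Model

This section fixes the notation and describes the plant and the adversary.

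### 3.1 System Model

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $[x]_i$ for the $i$-th entry of $x$. The plant is
$$\dot x_t=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U=[-1,1]^m, \tag{1}$$
where $(A,B)$ is stabilizable. Listing the eigenvalues $\lambda_i$ of $A$ with multiplicity, we define
$$H=\sum_i\max\{\operatorname{Re}\lambda_i,0\},\qquad \Omega=\max\{|\operatorname{Im}\lambda_i|:\operatorname{Re}\lambda_i\ge0\},$$
with $\Omega=0$ if $A$ is Hurwitz. We call a matrix *antistable* if all its eigenvalues have positive real part. As in the safety analysis of [1], inputs are continuous-time signals and sampling is not modeled.

### 3.2 Threat Model

The adversary knows the plant, the state and the policy. While the controller is corrupted, the adversary applies any measurable input with values in $\mathcal U$. It cannot affect the trusted controller or its measurements.

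## 4 Cyber Resilient Framework

We first describe the timing constraints that a CRA enforces, and then state the problem.

### 4.1 Timing Behaviors

The trusted controller runs until the first intrusion, which may occur at any time $t\ge0$. Each intrusion starts an *attack cycle* with three statuses:

- *corrupted*, for a time at most $\tau_1>0$, during which the adversary chooses $u$;
- *restart*, for a time at most $\tau_2\ge0$, during which $u=0$;
- *normal*, for a time at least $\tau_3>0$, during which the trusted controller chooses $u$.

The adversary chooses all durations within these limits. We call the first two statuses an *outage*, and we put
$$\tau=\tau_1+\tau_2,\qquad T=\tau+\tau_3,\qquad \eta=1-\frac{\tau_1}{\tau_3},\qquad R=\frac{\eta}{\tau}.$$
We call $R$ the *recovery rate*. When $\tau_2=0$, it equals $1/\tau_1-1/\tau_3$.

The *periodic run* has its first intrusion at time $0$ and durations exactly $\tau_1,\tau_2,\tau_3$. All our impossibility results use only this run, so they also apply to architectures driven by a fixed timer.

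### 4.2 Problem Formulation

A *policy* chooses a measurable input in $\mathcal U$ during the normal status, as a nonanticipative function of the initial state and of the past statuses and inputs.

**Definition 4.1.** The plant is *defensible* with timing $(\tau_1,\tau_2,\tau_3)$ if there are an initial state, a policy and a bounded set $\mathcal C$ such that $x_t\in\mathcal C$ for all $t\ge0$ and all choices of the adversary.

If the plant is not defensible, then no bounded safety set can be maintained from any initial state.

**Problem 4.1.** Determine, in terms of the plant, the timing parameters with which it is defensible.

A restart erases the memory of the controller, but this does not affect the problem. Given a successful policy, let $\mathcal A$ be the set of states at which an intrusion is permitted in some play. For each state $x'$ reachable from $\mathcal A$ by an outage, fix one play that ends an outage at $x'$. Whenever the controller recovers at $x'$, let it apply the input with which the policy would continue that play. This input depends only on $x'$ and the time since recovery. It keeps the state in $\mathcal C$, and in $\mathcal A$ from $\tau_3$ after recovery until the next intrusion.

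## 5 Proposed Solution Approach

We begin with two lemmas on vector balancing. We then construct a safe policy, prove the converse, and examine affine policies and widely spaced attacks.

### 5.1 Preliminaries

**Lemma 5.1** (after [13, 14]). Let $v_1,\dots,v_N\in\mathbb R^d$ satisfy $\|v_k\|\le r$. There are functions $a_k=a_k(w_1,\dots,w_{k-1})\in[-2,2]$ such that
$$\Big\|\sum_{k=1}^N(a_k+w_k)v_k\Big\|_\infty\le9\pi r\qquad\text{for all }w\in\{-1,1\}^N.$$

*Proof.* Let $\rho$ be a probability density on $\mathbb R^d\times\{0,1\}^{d'}$, with mean $\bar\rho$, that vanishes outside a compact convex set $\mathcal K\subset\mathbb R^{d+d'}$. Pad the $v_k$ with zeros, and suppose that
$$\|\rho(\cdot+6v_k)-\rho\|_{L^1}\le2/3\qquad\text{for all }k. \tag{2}$$
We show by induction on $N$, for all $d'$ at once, that the $a_k$ can be chosen so that $\bar\rho+\sum_k(a_k+w_k)v_k\in\mathcal K$. For $N=0$ this follows from convexity.

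For $N\ge1$, put $\rho_\pm=\rho(\cdot\pm3v_N)$ and
$$\rho'(x,0)=\tfrac12\max\{\rho_+(x),\rho_-(x)\},\qquad \rho'(x,1)=\tfrac12\min\{\rho_+(x),\rho_-(x)\}.$$
Then $\rho'$ is a probability density with mean $(\bar\rho,\beta)$, where $\beta=\frac12\int\min\{\rho_+,\rho_-\}\ge\frac13$ by (2). Sorting pairs of numbers does not increase their $\ell^1$ distance, so $\rho'$ also satisfies (2). It vanishes outside the compact convex set
$$\mathcal K'=\{(x,s):0\le s\le1,\ \text{both }x+(a\pm3s)v_N\in\mathcal K\text{ for some }|a|\le3(1-s)\}.$$
By induction, we can ensure that $(x,\beta)\in\mathcal K'$ for $x=\bar\rho+\sum_{k<N}(a_k+w_k)v_k$. Let $a_N$ be a corresponding value of $a$. Then $|a_N|\le2$, and $x+(a_N\pm1)v_N\in\mathcal K$ because $3\beta\ge1$. This completes the induction.

Now let $r>0$, $L=9\pi r$, $\mathcal K=[-L,L]^d$ and $\rho=\psi^2$, where $\psi(x)=\prod_iL^{-1/2}\cos\frac{\pi[x]_i}{2L}$ on $\mathcal K$ and $\psi=0$ elsewhere. The partial derivatives of $\psi$ are orthogonal in $L^2$, each with norm $\pi/(2L)$. By the Cauchy–Schwarz inequality,
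$$\|\rho(\cdot+6v_k)-\rho\|_{L^1}\le2\|\psi(\cdot+6v_k)-\psi\|_{L^2}\le6\pi r/L=2/3.$$
Since $\bar\rho=0$, the lemma follows. ∎

We need a version for filters, with delayed information and an infinite horizon.

**Lemma 5.2.** Let $f=(f_i)_{i\ge1}$ be square summable and let $J\ge1$ be an integer. There are polynomials $a_k=a_k(w_0,\dots,w_{k-J})$, with $a_k=0$ for $k<J$, such that for all sequences $w$ in $[-1,1]$ and all $k$,
$$|a_k|\le2,\qquad\Big|\sum_{l=0}^{k-1}f_{k-l}(a_l+w_l)\Big|\le9\pi J\|f\|.$$

*Proof.* First restrict to $w_l=\pm1$ and $l<N$. Put $f_i=0$ for $i\le0$ and $v_l=(f_{k-l})_{k=1}^N$. Apply Lemma 5.1 separately to each residue class of $l$ modulo $J$, and add the bounds. This gives the required estimate for $k\le N$.

Replacing $a_k(w)$ by $(a_k(w)-a_k(-w))/2$ preserves the bounds and makes $a_k=0$ for $k<J$. Each $a_k$ is a bounded function on a finite set, so a diagonal subsequence as $N\to\infty$ removes the horizon. Finally, for $w_l\in[-1,1]$, define $a_k(w)$ as the expectation of $a_k$ at independent signs with means $w_l$. This is a polynomial, and both bounds are preserved by expectation. ∎

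### 5.2 Control Synthesis for Safety

Repaying an input late leaves a disturbance in the directions $AB$. The main step is to cancel this disturbance with an amplitude that does not depend on the order of the plant. We do so first in discrete time.

**Lemma 5.3.** Let $(F,b)$ be a controllable single-input pair with $F$ antistable, and suppose that $\operatorname{tr}F+|\operatorname{Im}\lambda|\le1/10$ for every eigenvalue $\lambda$ of $F$. Put $M=e^F$. There are continuous functions $\nu_k=\nu_k(w_0,\dots,w_{k-1})\in[-10,10]$ such that, for all sequences $w$ in $[-1,1]$,
$$\sum_{k\ge0}M^{-k}(Fb\,w_k+b\,\nu_k)=0. \tag{3}$$

*Proof.* Put $S=(M-M^{-1})/2=\sinh F$. Write $\arcsin s=\sum_{j\text{ odd}}c_js^j$, where $c_j>0$ and $\sum_jc_j=\pi/2$. The eigenvalues of $F$ have modulus at most $1/10$, so
$$F=\operatorname{arcsinh}S=\sum_{j\text{ odd}}(-1)^{(j-1)/2}c_jS^j. \tag{4}$$
In particular, $F$ is a polynomial in $M$, and $(M,b)$ is controllable. We may therefore choose coordinates in which
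$$\sum_{i\ge1}M^{-i}b\,(M^{-i}b)^\top=I. \tag{5}$$

We first bound $b$ and $S$. By (5), $MM^\top=I+bb^\top$, so $\|M^{-1}\|\le1$. Taking determinants gives $\|b\|^2=e^{2\operatorname{tr}F}-1$, and thus $\|b\|\le0.4706$. Let $D+E$ be a complex Schur form of $M$, with $D$ diagonal and $E$ strictly upper triangular. Comparing Frobenius norms gives
$$\|E\|_F^2=\|b\|^2-\sum_\lambda(e^{2\operatorname{Re}\lambda}-1)\le e^{2\operatorname{tr}F}-1-2\operatorname{tr}F\le e^{0.2}-1.2.$$
Since $S=\frac12(M-I)(I+M^{-1})$, we obtain
$$\|S\|\le\|M-I\|\le e^{0.1}-1+\sqrt{e^{0.2}-1.2}\le\sigma:=0.2515.$$

Next we cancel one term of (4). For odd $j$, the vector $S^jb$ has two representations,
$$S^jb=\sum_{|i|\le j}s_iM^ib=\sum_{i\ge1}f_iM^{-i}b.$$
The first is the binomial expansion, for which $\sum_i|s_i|=1$. The second follows from (5) with $f_i=\langle M^{-i}b,S^jb\rangle$, and it satisfies $\|f\|=\|S^jb\|\le\sigma^j\|b\|$. Take $a_k$ from Lemma 5.2 with $J=j+1$, set $a_k=0$ for $k<0$, and define
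$$\nu^{(j)}_k=\sum_{|i|\le j}s_ia_{k+i}-\sum_{l=0}^{k-1}f_{k-l}(a_l+w_l).$$
This depends only on $w_0,\dots,w_{k-1}$, and $|\nu_k^{(j)}|\le2+9\pi(j+1)\sigma^j\|b\|$. Because $a_l=0$ for $l\le j$, rearranging the absolutely convergent series gives
$$\sum_{k\ge0}M^{-k}b\,\nu_k^{(j)}=\sum_{l\ge0}M^{-l}S^jb\,\big(a_l-(a_l+w_l)\big)=-\sum_{l\ge0}M^{-l}S^jb\,w_l.$$

Finally, put $\nu_k=\sum_j(-1)^{(j-1)/2}c_j\nu_k^{(j)}$. This series converges uniformly, and
$$|\nu_k|\le\pi+9\pi\|b\|\Big(\arcsin\sigma+\frac{\sigma}{\sqrt{1-\sigma^2}}\Big)\le\pi+9\pi(0.4706)(0.5142)<10.$$
Equation (3) follows from (4). ∎

We now pass to continuous time, several inputs, and arbitrary spectra.

**Proposition 5.4.** Let $G>100(H+\Omega)$. There are $\varepsilon,\Delta,\kappa_0>0$ with the following property. For every $Y>0$, there is a rule that assigns to each continuous signal $y$ in $[-Y,Y]^m$ a measurable signal $v$ in $[-GY,GY]^m$, such that $v_t-\varepsilon y_t$ depends only on $y$ up to time $t-\Delta$, and the solution of
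$$\dot z_t=Az_t+ABy_t+Bv_t,\qquad z_0=0, \tag{6}$$
satisfies $\|z_t\|\le\kappa_0Y$ for all $t\ge0$.

*Proof.* By scaling, take $Y=1$. Put $\Delta=1/(10(H+\Omega+n\varepsilon))$, with $\varepsilon$ so small that $10/\Delta+\varepsilon\le G$.

By superposition, it suffices to treat one column $b$ of $B$. The stable component of $z$ is bounded under all bounded inputs, so we discard it and restrict to the controllable subspace of what remains. This does not increase $H$ or $\Omega$. If that subspace is zero, take $v=\varepsilon y$. Otherwise $A_\varepsilon=A+\varepsilon I$ is antistable, and Lemma 5.3 applies to $F=\Delta A_\varepsilon$.

For $t\ge s\ge0$, define
$$v^s_t=\Delta^{-1}\nu_k(y_{t-k\Delta},\dots,y_{t-\Delta})\ \text{ with }k=\lfloor(t-s)/\Delta\rfloor,\qquad p^s_t=A_\varepsilon b\,y_t+b\,v^s_t.$$
Apply (3) to the sequence $w_k=y_{s+r+k\Delta}$, multiply by $e^{-A_\varepsilon(s+r)}$, and integrate over $r\in[0,\Delta)$. This gives $\int_s^\infty e^{-A_\varepsilon t}p_t^s\,dt=0$. Therefore
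$$z_t^s:=\int_s^te^{A_\varepsilon(t-r)}p_r^s\,dr=-\int_t^\infty e^{A_\varepsilon(t-r)}p_r^s\,dr$$
is bounded uniformly in $s$, $t$ and $y$.

To return from $A_\varepsilon$ to $A$, we average over the starting time $s$. Let
$$\bar v_t=e^{-\varepsilon t}v_t^0+\int_0^t\varepsilon e^{-\varepsilon(t-s)}v_t^s\,ds,$$
and let $z_t$ be the same average of the $z_t^s$. The weights have total mass one, so $|\bar v_t|\le10/\Delta$ and $z$ is uniformly bounded. By Fubini's theorem,
$$z_t=\int_0^te^{A(t-r)}(A_\varepsilon b\,y_r+b\,\bar v_r)\,dr.$$
Thus $z$ solves (6) with $v=\bar v+\varepsilon y$. ∎

The signal $v$ is what the defender would apply if it were always in control. The following theorem shows that it is enough to apply it with a bounded backlog.

**Theorem 5.5.** Let $R_0>200(H+\Omega)$. There is $\kappa\ge1$, depending only on $A$, $B$ and $R_0$, with the following property. For every timing with $R\ge R_0$ and every initial state with $\|x_0\|\le\tau_1/\kappa$, some policy ensures that
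$$\|x_t\|\le\kappa\tau_1\qquad\text{for all }t\ge0$$
and all choices of the adversary. In particular, the plant is defensible whenever $R>200(H+\Omega)$.

*Proof.* Choose $G$ with $100(H+\Omega)<G<R_0/2$, and $K$ such that $A+BK$ is Hurwitz. Put
$$Y=\frac{2\tau_1}{2-\eta}\in[\tau_1,2\tau_1],\qquad V=\frac{RY}{2}.$$
Then $V\tau=\eta Y/2$ and $V\le\eta/(2-\eta)<1$. Since $\tau_3=\tau_1/(1-\eta)$, it follows that
$$\tau_1+V\tau=Y,\qquad(1-V)\tau_3\ge Y. \tag{7}$$

Define the error $e$, the requested input $q$ and the debt $y$ by
$$e=x-z-By,\qquad q=v+Ke,\qquad\dot y=u-q,\quad y_0=0.$$
Here $z$ solves (6), and $v$ is produced by the rule of Proposition 5.4 from $y$ clipped to $[-Y,Y]^m$. In each normal status, the policy applies $[u]_i=-\operatorname{sign}[y]_i$ until $[y]_i$ reaches zero, and $[u]_i=[q]_i$ afterwards. Apart from a Lipschitz function of $y_t$, the signal $v_t$ depends only on values delayed by $\Delta$. The closed loop can therefore be solved successively on intervals of length $\Delta$.

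By (1) and (6), we have $\dot e=(A+BK)e$ and $e_0=x_0$, whatever the input is. Choose $\zeta>0$ such that $\|e\|\le\zeta\tau_1$ implies $\|Ke\|_\infty\le(R_0/2-G)\tau_1$. If $\kappa$ is large enough, then $\|e_t\|\le\zeta\tau_1$ for all $t$. Hence $\|q_t\|_\infty\le V$, and the policy is admissible.

Suppose that $y=0$ at an intrusion, as is the case at the first one. During the outage, $\|y\|_\infty\le\tau_1+V\tau=Y$. In the normal status, each nonzero $|[y]_i|$ decreases at a rate of at least $1-V$. By (7), $y=0$ again at the next intrusion.

Thus the clipping is never active, and Proposition 5.4 gives $\|z_t\|\le\kappa_0Y$. We conclude that
$$\|x_t\|=\|z_t+By_t+e_t\|\le(2\kappa_0+2\sqrt m\|B\|+\zeta)\tau_1.\qquad∎$$

A prescribed safety set with the origin in its interior is therefore maintained once $R\ge R_0$ and $\tau_1$ is small enough. The constant $\kappa$ depends on the whole plant, whereas the required rate depends only on $H+\Omega$. The result carries over locally to single-input plants of the form considered in [1].

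**Corollary 5.6.** Consider $\dot x=f(x)+g(x)u$ with $u\in[-1,1]$, where $f$ and $g$ are smooth, $f(0)=0$ and $g(0)\ne0$. Suppose that $(A,B)=(Df(0),g(0))$ is stabilizable, and let $R_0>200(H+\Omega)$. There are $\kappa,\bar\tau>0$ such that the conclusion of Theorem 5.5 holds for this plant whenever $R\ge R_0$ and $\tau_1\le\bar\tau$.

*Proof.* By the flow-box theorem, a local change of coordinates with identity derivative at the origin makes $g$ constant. The plant becomes $\dot x=Ax+Bu+O(\|x\|^2)$. Under the policy above, $\dot e=(A+BK)e+O(\|x\|^2)$.

As long as $\|e\|\le\zeta\tau_1$, the previous proof gives $\|x\|=O(\tau_1)$. Hence $\|e\|\le c(\|x_0\|+\tau_1^2)$, where $c$ does not depend on the timing. For large $\kappa$ and small $\bar\tau$, this is strictly less than $\zeta\tau_1$. By continuity, $\|e\|$ never reaches $\zeta\tau_1$. ∎

### 5.3 Necessary Conditions on the Timing Parameters

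Suppose that the plant (1) is defensible. Let $\mathcal K$ be the bounded, nonempty set of states that occur at the times $kT$ in the periodic run, over all inputs of the adversary. For an interval $I$, put
$$\mathcal W_I=\Big\{\int_Ie^{-At}Bu_t\,dt:\ u_t\in\mathcal U\Big\}.$$
Every attack from $\mathcal K$ has a reply that returns the state to $\mathcal K$, so
$$\mathcal K+\mathcal W_{[0,\tau_1]}\subset e^{-AT}\mathcal K+\mathcal W_{[\tau,T]}.$$
With $h(p)=\sup_{x\in\mathcal K}p^\top x$, we obtain for all $p\in\mathbb R^n$
$$h(p)+\int_0^{\tau_1}\|B^\top e^{-A^\top t}p\|_1\,dt\le h(e^{-A^\top T}p)+\int_\tau^T\|B^\top e^{-A^\top t}p\|_1\,dt. \tag{8}$$
The inclusion, and hence (8), passes to the quotient by any $A$-invariant subspace.

We will deduce from (8) that a controllability Gramian grows slowly under the flow. The next lemma turns slow growth into a bound on the entropy, at a cost that depends on the number of inputs but not on the number of states.

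**Lemma 5.7.** Let $(A,B)$ be controllable with $m$ inputs and $A$ antistable, and put $P=\int_0^\infty e^{-Ar}BB^\top e^{-A^\top r}dr$. Suppose that $e^{At}Pe^{A^\top t}\preceq e^{2L}P$ for some $t,L>0$. Then, for every $\omega\ge\max\{1,\Omega t\}$,
$$Ht\le3.2\,mL(2L+\omega).$$

*Proof.* Rescale time and change coordinates so that $t=1$ and $P=I$. Then $A+A^\top=BB^\top$ and $\|e^A\|\le e^L$. Put $s=2L+\omega$. Every eigenvalue satisfies $\operatorname{Re}\lambda\le L$ and $|\lambda|\le s$.

Let $Z=(sI-A)^{-1}B$ and $\Theta=I+B^\top Z$. Substituting $B=(sI-A)Z$ gives $\Theta^\top\Theta=I+2sZ^\top Z$. Also,
$$\det\Theta=\frac{\det(sI-A+BB^\top)}{\det(sI-A)}=\frac{\det(sI+A^\top)}{\det(sI-A)}.$$
Since $\Theta$ is $m\times m$ and $\ln\frac{1+x}{1-x}\ge2x$ on $[0,1)$, we get
$$m\ln(1+2s\|Z\|^2)\ge\sum_\lambda\ln\frac{|s+\lambda|^2}{|s-\lambda|^2}\ge\sum_\lambda\frac{4s\operatorname{Re}\lambda}{s^2+|\lambda|^2}\ge\frac{2H}{s}. \tag{9}$$

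It remains to bound $Z=\int_0^\infty e^{-sr}e^{Ar}B\,dr$. For a unit vector $\xi$, the function $\Phi(r)=\|e^{A^\top r}\xi\|^2$ has derivative $\|B^\top e^{A^\top r}\xi\|^2$. It is therefore nondecreasing, and $\Phi(r)\le e^{2L\lceil r\rceil}$. By the Cauchy–Schwarz inequality and integration by parts,
$$s\|Z^\top\xi\|^2\le\int_0^\infty e^{-sr}\Phi'(r)\,dr=\int_0^\infty se^{-sr}(\Phi(r)-1)\,dr\le\frac{e^{2L}-1}{1-e^{2L-s}}\le1.6(e^{2L}-1).$$
Bernoulli's inequality gives $1+2s\|Z\|^2\le1+3.2(e^{2L}-1)\le e^{6.4L}$. Substituting this in (9) proves the lemma. ∎

**Theorem 5.8.** Suppose that $H>0$ and that the plant (1) is defensible. Then $\tau_3>\tau_1$, and with $\ell=\ln(\tau_3/\tau_1)$,
$$H\tau\le13\,m\,\ell\,\big(4\ell+\max\{1,\Omega\tau\}\big). \tag{10}$$
In particular, if $\tau_3\le2\tau_1$ and $\Omega\tau\le1$, then $R\ge H/(70m)$.

*Proof.* Pass to the quotient by the modes with $\operatorname{Re}\lambda\le0$. Then $A$ is antistable, $\operatorname{tr}A=H$, and $(A,B)$ is controllable. For each nonzero column $b_i$ of $B$, put
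$$P_i(t)=\int_t^\infty e^{-Ar}b_ib_i^\top e^{-A^\top r}dr.$$

Fix $X\succeq0$, and let $p$ be a centered Gaussian vector with covariance $\Sigma=\int_0^\infty e^{-A^\top r}Xe^{-Ar}dr$. The covariance of $e^{-A^\top T}p$ is at most $\Sigma$. Thus $p$ has the law of $e^{-A^\top T}p$ plus an independent centered Gaussian vector, and Jensen's inequality gives $\mathbb E\,h(e^{-A^\top T}p)\le\mathbb E\,h(p)$.

The variance of $b_i^\top e^{-A^\top t}p$ is $\operatorname{tr}XP_i(t)$. Taking expectations in (8) therefore eliminates the unknown set $\mathcal K$ and leaves
$$\int_0^{\tau_1}\varphi(t)\,dt\le\int_\tau^T\varphi(t)\,dt,\qquad\varphi(t)=\sum_i\sqrt{\operatorname{tr}XP_i(t)}.$$
Since $\varphi$ is nonincreasing, $\frac{\tau_1}{2}(\varphi(\tau_1/2)+\varphi(\tau))\le\tau_3\varphi(\tau)$. That is,
$$\varphi(\tau_1/2)\le\gamma\,\varphi(\tau),\qquad\gamma=2\tau_3/\tau_1-1. \tag{11}$$
For $X=I$, the function $\varphi$ is positive and strictly decreasing. Hence $\gamma>1$ and $\tau_3>\tau_1$.

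Put $Q_i=\gamma^2P_i(\tau)-P_i(\tau_1/2)$. Some convex combination $\sum_i\theta_iQ_i$ is positive semidefinite. Otherwise, strictly separating their convex hull from the positive semidefinite cone would give $X\succeq0$ with $\operatorname{tr}XQ_i<0$ for every $i$, contrary to (11).

Let $\tilde B$ consist of the $m'\ge1$ columns $\sqrt{\theta_i}\,b_i$ with $\theta_i>0$. Let $\mathcal V$ be the controllable subspace of $(A,\tilde B)$, and let $P=\sum_i\theta_iP_i(0)$ be its Gramian. The inequality $\sum_i\theta_iQ_i\succeq0$ reads
$$e^{At}Pe^{A^\top t}\preceq\gamma^2P,\qquad t=\tau-\tau_1/2\in[\tau/2,\tau].$$
Apply Lemma 5.7 on $\mathcal V$, with $L=\ln\gamma\le2\ell$ and $\omega=\max\{1,\Omega\tau\}$. This yields
$$\tau\operatorname{tr}(A|_{\mathcal V})\le12.8\,m'\ell(4\ell+\omega).$$

The quotient by $\mathcal V$ is controllable, satisfies (8), and has at least $m'$ fewer nonzero input columns. Repeat the argument until the quotient is zero. The traces add up to $H$ and the numbers $m'$ add up to at most $m$, which proves (10).

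If $\tau_3\le2\tau_1$, then $\ell\le\ln2$ and $\ell=-\ln(1-\eta)\le2\eta\ln2$. The last assertion follows because $26\ln2\,(4\ln2+1)<70$. ∎

For an unstable single-input plant whose non-decaying modes are real, and for $\tau_3\le2\tau_1$, the two theorems say that $R>200H$ is sufficient and $R\ge H/70$ is necessary. Oscillating modes add a second obstruction, which is resonance with the attack cycle. Including it gives a two-sided bound for every spectrum.

**Corollary 5.9.** Let $m=1$ and $H+\Omega>0$. Fix the proportions $\tau_1:\tau_2:\tau_3$ with $\tau_1<\tau_3<2\tau_1$, and let $\tau^*$ be the infimum of the outage lengths $\tau$ for which the plant (1) is not defensible. Then
$$\frac{\eta}{200(H+\Omega)}\le\tau^*\le\frac{57}{H+\Omega}.$$

*Proof.* The lower bound is Theorem 5.5. For the upper bound, we first show that the plant is not defensible if $\Omega>0$ and $T=\pi/\Omega$.

Take an eigenvector $\xi$ of $A^\top$ with eigenvalue $\alpha+\mathrm i\Omega$, where $\alpha\ge0$. By stabilizability, $B^\top\xi\ne0$. We may thus scale $\xi$ so that $p=\operatorname{Re}\xi$ satisfies
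$$B^\top e^{-A^\top t}p=e^{-\alpha t}\sin(\Omega t+\vartheta),\qquad\vartheta=\Omega\tau_3/2.$$
Note that $e^{-A^\top T}p=-e^{-\alpha T}p$. If the plant were defensible, we could add (8) for $p$ and $-p$. Since $h(p)+h(-p)\ge0$ and $e^{-\alpha t}$ is nonincreasing, this would give
$$\Omega\int_0^{\tau_1}|\sin(\Omega t+\vartheta)|\,dt\le\Omega\int_\tau^T|\sin(\Omega t+\vartheta)|\,dt=2(1-\cos\vartheta).$$
However, $\Omega\tau_1>\vartheta$ and $3\vartheta<\Omega T=\pi$. The left side is therefore at least $\cos\vartheta-\cos2\vartheta$, which exceeds the right side by $(2\cos\vartheta-1)(1-\cos\vartheta)>0$. This is a contradiction.

Every $\tau<\tau^*$ thus satisfies $\Omega\tau\le\pi$. By (10), it also satisfies $H\tau\le13\ln2\,(4\ln2+\pi)<53.5$. Adding the two bounds completes the proof. ∎

### 5.4 Affine Policies and Widely Spaced Attacks

Call a policy *affine* if, in the periodic run, its input is an affine function of the adversary's past inputs. This includes every linear state feedback that does not saturate, whether static, dynamic or time-varying. The next result shows that Theorem 5.5 fails for this class, with any constant in place of $200$.

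**Proposition 5.10.** For every timing and every $\delta>0$, there is a controllable single-input plant with $H+\Omega\le3\delta$ that no affine policy keeps bounded.

*Proof.* Let $\chi$ be continuous and supported in $[0,\tau_1]$, with integral one, and put $\varepsilon=1/(3T)$. We first construct a plant and a vector $p$ such that $\phi(t)=p^\top e^{-At}B$ is within $\varepsilon$ of $\chi$ on $[0,\infty)$.

The functions $\psi(t)=\operatorname{Re}\int_0^\delta c(\omega)e^{\mathrm i\omega t}d\omega$, with $c$ complex and integrable, are dense in $C_0[0,\infty)$. Indeed, a finite real measure on $[0,\infty)$ that annihilates them has a Fourier transform that vanishes on $(0,\delta)$. This transform is analytic in a half-plane and continuous up to the boundary, so it vanishes identically.

Fix such a $\psi$ within $\varepsilon/2$ of $\chi$. Write $\psi(t)=\Gamma\,\mathbb E\cos(\omega t+\arg c(\omega))$, where $\Gamma=\|c\|_{L^1}$ and $\omega$ has density $|c|/\Gamma$. Let $\psi_N$ be the corresponding average over independent samples $\omega_1,\dots,\omega_N$. Both functions are $\Gamma\delta$-Lipschitz. Hoeffding's inequality on a grid of mesh $1/N$ therefore shows that $\sup_{[0,N^2]}|\psi_N-\psi|\to0$ in probability.

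Put $\phi(t)=e^{-\delta t/N}\psi_N(t)$. We have $|\phi(t)|\le\Gamma e^{-\delta N}$ for $t\ge N^2$, and $e^{-\delta t/N}\psi\to\psi$ uniformly. For large $N$, some sample with distinct frequencies thus gives $\sup|\phi-\chi|\le\varepsilon$. Take a controllable plant with eigenvalues $\delta/N\pm\mathrm i\omega_j$. It has $H=2\delta$ and $\Omega\le\delta$, and $\phi(t)=p^\top e^{-At}B$ for a suitable $p$.

Now suppose that an affine policy succeeds, and let the adversary apply a constant $w_k\in[-1,1]$ on $[kT,kT+\tau_1]$. In the normal status the input is $u^0+\sum_kw_kg_k$, where $g_k$ vanishes before $kT+\tau$. Extend $g_k$ by zero during outages. The input bound implies that $\sum_k|g_k|\le1$ almost everywhere.

Every bounded trajectory satisfies $\int_0^\infty e^{-At}Bu_t\,dt=-x_0$. Comparing $w=0$ with a unit pulse in cycle $k$ gives
$$\frac23\le\int_0^{\tau_1}\phi(t)\,dt\le\int_{kT+\tau}^\infty|\phi(t-kT)|\,|g_k(t)|\,dt.$$
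Sum over $0\le k<J$. Since $|\phi|\le\varepsilon$ on $[\tau,\infty)$, the times $t\le JT$ contribute at most $\varepsilon JT=J/3$. The later times contribute at most $\sum_{j\ge1}\int_{jT}^\infty|\phi|$, which is finite and independent of $J$. This is a contradiction for large $J$. ∎

When attacks are far apart, the frequencies no longer restrict the timing, and the worst-case constant can be found exactly.

**Proposition 5.11.** Suppose that $A$ has no eigenvalue on the imaginary axis. If
$$e^{H\tau_2}(e^{H\tau_1}-1)<1, \tag{12}$$
then the plant (1) is defensible for all sufficiently large $\tau_3$. For the plant $\dot x=Hx+u$ with $H>0$, condition (12) is necessary for every $\tau_3$.

*Proof.* Stable modes remain bounded, so we may assume that $A$ is antistable. Then $\mathcal N=\mathcal W_{[0,\infty)}$ is a symmetric convex body. Let $\|\cdot\|_{\mathcal N}$ be its norm. The set reachable from the origin in time $t$ is $\mathcal Z_t=\mathcal W_{[-t,0]}$, and $e^{At}\mathcal N=\mathcal N+\mathcal Z_t$.

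Let $z\in\mathcal Z_t$ be nonzero. Every chord of $\mathcal N$ parallel to $z$ has length at most $2\|z\|/\|z\|_{\mathcal N}$, and adding the segment $[-z,z]$ lengthens it by $2\|z\|$. Hence
$$(1+\|z\|_{\mathcal N})\operatorname{vol}\mathcal N\le\operatorname{vol}(\mathcal N+[-z,z])\le\operatorname{vol}(e^{At}\mathcal N)=e^{Ht}\operatorname{vol}\mathcal N.$$
It follows that $\mathcal Z_t\subset(e^{Ht}-1)\mathcal N$ and $e^{At}\mathcal N\subset e^{Ht}\mathcal N$.

An outage that starts at the origin thus ends in $\theta\mathcal N$, where $\theta<1$ is the left side of (12). For large $\tau_3$ we have $\theta\mathcal N\subset\mathcal W_{[0,\tau_3]}$, so the policy can return the state to the origin before the next intrusion.

For the scalar plant, adding (8) for $p=\pm1$ gives $1-e^{-H\tau_1}\le e^{-H\tau}-e^{-HT}<e^{-H\tau}$, which is (12). ∎

For $\tau_2=0$, condition (12) reads $H\tau_1<\ln2$. Widely spaced attacks on such plants can therefore be survived whenever the plant generates less than one bit of entropy during each of them.

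## 6 Case Study

This section applies the results to a family of plants and to the architectures considered in [1].

### 6.1 Evaluation on Pendulums Sharing an Actuator

Consider $N$ inverted pendulums with distinct lengths $l_i\in[l,2l]$ on one cart, whose acceleration is the input. The linearized dynamics $l_i\ddot\theta_i=g\theta_i-u$ are controllable, and
$$\Omega=0,\qquad N\sqrt{g/(2l)}\le H=\sum_i\sqrt{g/l_i}\le N\sqrt{g/l}.$$
Take $\tau_3=1.5\tau_1$. By Theorems 5.5 and 5.8, the plant is defensible if $\tau<1/(600H)$ and is not defensible if $\tau>24/H$. The tolerable outage thus decreases like $1/N$, although every pole is at most $\sqrt{g/l}$. An estimate based on the fastest mode alone is wrong by a factor of order $N$.

### 6.2 Comparison of Resilient Architectures

Table 1 lists recovery rates in terms of the epoch counts $N_i$ of [1]. As in the case study there, the restoration status of BFT++ is treated as corrupted. The trusted status of proactive restart is the one driven by the safety controller.

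| CRA | $(\tau_1,\tau_2,\tau_3)$ in epochs | $R$ per epoch |
|---|---|---|
| BFT++ | $(N_1+N_2,\ 0,\ N_3)$ | $1/(N_1+N_2)-1/N_3$ |
| Proactive restart | $(N_6,\ N_7,\ N_8)$ | $(1-N_6/N_8)/(N_6+N_7)$ |
| Reactive restart | $(N_9,\ N_{10},\ N_{11})$ | $(1-N_9/N_{11})/(N_9+N_{10})$ |

*Table 1. Recovery rates of three classes of architectures. YOLO and the dual redundant scheme have no trusted status in the worst case.*

These rates allow a comparison that does not refer to a particular plant. Suppose that an architecture with rate $R'$ and $\tau_3\le2\tau_1$ defends a single-input linear plant with $H>0$ and $\Omega=0$. Then so does every architecture with rate greater than $14000R'$.

The timings found in [1] for cruise control are $(4,0,4)$, $(3,1,1)$ and $(3,1,2)$. All three have $R\le0$, so by Theorem 5.8 they defend no plant (1) with $H>0$. This does not conflict with [1], where the vehicle is damped and the constraint is one-sided.

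## 7 Conclusion

We related the timing of a cyber resilient architecture to the entropy of a linear plant with symmetric input bounds. A recovery rate above $200(H+\Omega)$ is sufficient for every stabilizable plant. For unstable plants, a rate of at least $H/(70m)$ is necessary when $\tau_3\le2\tau_1$ and $\Omega\tau\le1$. For single-input plants and fixed proportions with $\tau_1<\tau_3<2\tau_1$, these bounds and a resonance argument determine the critical outage up to a factor independent of the plant.

Several questions remain. The constants are far apart, and our policy is shown to exist without an efficient algorithm to compute it. The bounds do not determine the dependence on $\eta$ when $\Omega$ is much larger than $H$, and they leave a gap that grows like $\ln^2(\tau_3/\tau_1)$ for long recovery times. For nonlinear plants we proved only local sufficiency.
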